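\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\def\phi{\varphi}
\def\eps{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem*{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\centerline{\bf SHORT PROOFS OF THE LIMIT THEOREMS}
\centerline{\bf FOR VOLKOVA'S TESTS OF EXPONENTIALITY}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

This note gives a direct derivation of the limiting null distribution of a test of exponentiality due to Volkova \cite{V}. The data are i.i.d. rv's $X_1,\ldots,X_n$ with df $F$, and the hypothesis $H_0$ states that $F(x)=1-e^{-\lambda x}$, $x\ge0$, for an unspecified $\lambda>0$.

The test belongs to the large family built on characterizations, surveyed in \cite{Survey}. It starts from a conjecture of Arnold and Villase\~nor \cite{AV}, settled by Yanev and Chakraborty \cite{YC}:

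\emph{Among laws on $[0,\infty)$ with sufficiently regular densities, only the exponential ones give $\max(X_1,X_2,X_3)$ and $\max(X_1,X_2)+X_3/3$ the same distribution.}

Write $F_n(t)=n^{-1}\sum_i\ind\{X_i<t\}$. The sample counterparts of these two distributions are
\begin{align*}
H_n(t)&=n^{-3}\sum_{i,j,k=1}^n\ind\{\max(X_i,X_j,X_k)<t\}=F_n^3(t),\\
G_n(t)&=n^{-3}\sum_{i,j,k=1}^n\ind\{\max(X_i,X_j)+X_k/3<t\}.
\end{align*}
(In \cite{V}, $G_n$ is an average of three sums, which coincide after renaming the indices.) They are compared by means of
$$
I_n=\int_0^\infty(H_n-G_n)\,dF_n,\qquad D_n=\sup_{t\ge0}|H_n(t)-G_n(t)|.
$$

Our main subject is Theorem 1 of \cite{V}, the asymptotic normality of $I_n$ with an explicit variance. The proof there passes to a symmetrized kernel of degree four, finds its projection from five conditional probabilities, and invokes Hoeffding's theorem \cite{H} in its version for $V$-statistics. Later work on related tests follows the same scheme, see \cite{J}, \cite{Survey}.

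We observe instead that integration against the exponential law is a Laplace transform, so it turns the convolution $G_n$ into a product. Once $dF_n$ is replaced by $dF$, it only remains to linearize a cubic polynomial. The symmetrization, the conditional probabilities and the theory of $U$-statistics all drop out, and the classical central limit theorem suffices. The separate devices are familiar. Splitting $dF_n$ into $dF$ and $d(F_n-F)$ goes back at least to Chernoff and Savage \cite{CS}, and counting coincident indices is the usual way to bound moments of $V$-statistics \cite[Ch.~6]{S}. Empirical Laplace transforms were used in \cite{MO} to construct other tests from characterizations.

As a complement, Sections 3 and 4 reprove Theorems 2 and 3 of \cite{V} on large deviations, for the small thresholds on which local Bahadur efficiency depends. Section 2 is independent of them. We have nothing to add to the efficiency calculations and the conditions of local optimality in \cite{V}.

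\section{Integral statistic $I_n$}

Neither statistic changes when the sample is rescaled, so from now on $F(t)=1-e^{-t}$. Put
$$
\Xi(x,y,z;t)=\ind\{\max(x,y,z)<t\}-\ind\{\max(x,y)+z/3<t\}.
$$
Then $E\,\Xi(X_1,X_2,X_3;t)=0$ for every $t\ge0$, because
\begin{equation}\label{easy}
P\big(\max(X_1,X_2)+X_3/3<t\big)=\int_0^tF^2(v)\,3e^{-3(t-v)}dv=e^{-3t}(e^t-1)^3=F^3(t).
\end{equation}

\begin{theorem}
If $H_0$ holds, then
$$
\sqrt n\,I_n\stackrel{d}{\longrightarrow}\mathcal N\Big(0,\frac{23}{10920}\Big),\qquad n\to\infty.
$$
\end{theorem}

\begin{proof}
\emph{Replacing $dF_n$ by $dF$.} Let $J_n=\int(H_n-G_n)\,dF$. Then
$$
I_n-J_n=n^{-4}\sum_{i,j,k,l}w(X_i,X_j,X_k;X_l),\qquad
w(\,\cdot\,;t)=\Xi(\,\cdot\,;t)-\int\Xi(\,\cdot\,;v)\,dF(v).
$$
The bounded function $w(x,y,z;t)$ has mean zero in $t$ by construction, and in $(x,y,z)$ by \eqref{easy}. A term in the square of the sum carries eight indices in four groups, $(i,j,k)$, $l$, $(i',j',k')$, $l'$. If at least seven indices are distinct, some group consists of indices that occur only once. Integrating over that group shows that the term has mean zero. Only $O(n^6)$ terms remain, so $E(I_n-J_n)^2=O(n^{-2})$.

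\emph{Factorization.} Since $\int\ind\{c<t\}\,dF(t)=e^{-c}$ for $c\ge0$,
$$
\int G_n\,dF=n^{-3}\sum_{i,j,k}e^{-\max(X_i,X_j)}e^{-X_k/3}=L_n\int F_n^2\,dF,
\qquad L_n=\frac1n\sum_ke^{-X_k/3}.
$$
Here $EL_n=\frac34$. With $q(u)=u^3-\frac34u^2$ we obtain the exact formula
\begin{equation}\label{J}
J_n=\int q(F_n)\,dF-\Big(L_n-\frac34\Big)\int F_n^2\,dF.
\end{equation}

The rv's $U_i=F(X_i)$ are uniform on $[0,1]$. As $\int_0^1q=0$ and $E(F_n(t)-F(t))^2\le1/n$, Taylor's formula and an integration by parts give
$$
\int q(F_n)\,dF=\frac1n\sum_i\int_0^1q'(u)\big(\ind\{U_i<u\}-u\big)du+O_P(n^{-1})
=-\frac1n\sum_iq(U_i)+O_P(n^{-1}).
$$
Both $L_n-\frac34$ and $\int F_n^2\,dF-\frac13$ are $O_P(n^{-1/2})$, so the last integral in \eqref{J} may be replaced by $\frac13$ at the cost of $O_P(n^{-1})$. Thus
\begin{equation}\label{lin}
I_n=-\frac1n\sum_i\big(q(U_i)+r(U_i)\big)+O_P(n^{-1}),\qquad r(u)=\frac13(1-u)^{1/3}-\frac14.
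\end{equation}

\emph{The variance.} The functions $q$ and $r$ have integral zero over $[0,1]$, and
\begin{gather*}
\int_0^1q^2=\frac17-\frac14+\frac9{80}=\frac3{560},\qquad
\int_0^1r^2=\frac1{15}-\frac1{16}=\frac1{240},\\
\int_0^1qr=\frac13\Big[B\big(4,\tfrac43\big)-\frac34B\big(3,\tfrac43\big)\Big]
=\frac13\cdot\frac{27}{140}\Big(\frac9{13}-\frac34\Big)=-\frac{27}{7280},
\end{gather*}
where $B$ is the beta function. The summands in \eqref{lin} are therefore i.i.d. and centered, with variance $\frac3{560}+\frac1{240}-\frac{27}{3640}=\frac{23}{10920}$. The central limit theorem finishes the proof.
\end{proof}

\begin{remark}
The same proof applies when $\max(X_1,\ldots,X_k)$ is compared with $\max(X_1,\ldots,X_{k-1})+X_k/k$ for any $k\ge2$. The variance is $\int_0^1(q+r)^2$ with $q(u)=u^k-\frac k{k+1}u^{k-1}$ and $r(u)=\frac1k(1-u)^{1/k}-\frac1{k+1}$. For $k=2$ this equals $5/1512$, the value found in \cite{J}.
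\end{remark}

\section{Large deviations of $I_n$}

In \cite{V} the large deviation asymptotics are deduced from general theorems of Nikitin and Ponikarov \cite{NP} and Nikitin \cite{N}. Their method reduces the problem to minimizing entropy, and then solves the Euler--Lagrange equation using an implicit function theorem for analytic operators. This yields power series, which is more than is needed here.

We keep the reduction, which is classical (see also \cite{GOR}), but estimate the minimum without looking for the minimizer. The idea of discarding kernels whose variance is below half of the largest one comes from \cite{N}.

Let $\mu$ be the standard exponential law, $\mu_n$ the empirical measure, and $\|\cdot\|$ the total variation norm. For a probability measure $Q$ on $[0,\infty)$ put $K(Q)=\int\ln(dQ/d\mu)\,dQ$ if $Q\ll\mu$, and $K(Q)=\infty$ otherwise. We use the following standard facts \cite[Section 6.2]{DZ}. The function $K$ is convex, and for bounded measurable $g$
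\begin{equation}\label{ent}
\|Q-\mu\|^2\le2K(Q),\qquad \int g\,dQ\le K(Q)+\ln\int e^g\,d\mu.
\end{equation}
Sanov's theorem states that $\liminf n^{-1}\ln P(\mu_n\in A)\ge-\inf_AK$ for weakly open $A$, and $\limsup n^{-1}\ln P(\mu_n\in A)\le-\inf_AK$ for weakly closed $A$.

To treat $I_n$ and $D_n$ together, take a family of Borel kernels $\Phi_\alpha$ of $m$ variables with $|\Phi_\alpha|\le1$ and $\int\Phi_\alpha\,d\mu^m=0$. Define
\begin{gather*}
T_\alpha(Q)=\int\Phi_\alpha\,dQ^m,\qquad
\phi_\alpha(x)=\sum_{j=1}^mE\,\Phi_\alpha(X_1,\ldots,X_{j-1},x,X_{j+1},\ldots,X_m),\\
T=\sup_\alpha T_\alpha,\qquad \sigma_\alpha^2=\int\phi_\alpha^2\,d\mu,\qquad \sigma^2=\sup_\alpha\sigma_\alpha^2.
\end{gather*}
Note that $|\phi_\alpha|\le m$ and $\int\phi_\alpha\,d\mu=0$. For probability measures $Q,R$ we have
\begin{equation}\label{tel}
R^m-Q^m=\sum_{j=1}^mR^{j-1}\otimes(R-Q)\otimes Q^{m-j}.
\end{equation}
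Replacing each factor other than $R-Q$ by $\mu$, we get
\begin{equation}\label{diff}
\Big|T_\alpha(R)-T_\alpha(Q)-\int\phi_\alpha\,d(R-Q)\Big|\le m^2\|R-Q\|\big(\|R-\mu\|+\|Q-\mu\|\big).
\end{equation}
When one of the two measures is $\mu$, this and \eqref{ent} give
\begin{equation}\label{quad}
\Big|T_\alpha(Q)-\int\phi_\alpha\,dQ\Big|\le m^2\|Q-\mu\|^2\le2m^2K(Q).
\end{equation}

\begin{prop}
Assume that $\sigma^2>0$, that each $T(\mu_n)$ is measurable, and that $T$ is weakly continuous at every $Q\ll\mu$. Then the non-decreasing function $f(a)=\inf\{K(Q):T(Q)>a\}$ is continuous on some interval $(0,a_0)$, and $f(a)\sim a^2/(2\sigma^2)$ as $a\downarrow0$. At every continuity point $a>0$ of $f$,
$$
\lim_{n\to\infty}n^{-1}\ln P(T(\mu_n)>a)=-f(a).
$$
\end{prop}

\begin{proof}
\emph{The limit.} Let $A=\{T>a\}$ and $K(Q)<\infty$. If $Q\in A$, then $Q$ is an interior point of $A$. If $Q$ lies in the closure of $A$, then $T(Q)\ge a$, so $K(Q)\ge f(a-)$. By Sanov's theorem, all limit points of $n^{-1}\ln P(\mu_n\in A)$ lie between $-f(a)$ and $-f(a-)$.

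\emph{The asymptotics.} Fix $c>1$ and $\alpha$ with $\sigma_\alpha>0$. For small $a$ let $dQ=(1+ca\phi_\alpha/\sigma_\alpha^2)\,d\mu$. Then $K(Q)\sim c^2a^2/(2\sigma_\alpha^2)$, and $T_\alpha(Q)=ca+O(a^2)>a$ by \eqref{quad}. Varying $c$ and $\alpha$, we find $\limsup_{a\downarrow0}f(a)/a^2\le1/(2\sigma^2)$.

Conversely, fix $v>0$ and suppose that $T_\alpha(Q)>a$ and $\sigma_\alpha^2\le v$. By \eqref{quad} and by \eqref{ent} with $g=s\phi_\alpha$, $0<s\le1$,
$$
sa\le(1+2m^2s)K(Q)+vs^2/2+O(s^3).
$$
Taking $s=a/v$ we obtain
\begin{equation}\label{low}
K(Q)\ge\frac{a^2}{2v}\big(1-O(a)\big),
\end{equation}
where the implied constant depends only on $m$ and $v$. The choice $v=\sigma^2$ proves that $f(a)\sim a^2/(2\sigma^2)$.

\emph{Continuity.} Now use \eqref{low} with $v=\sigma^2/2$. It shows that for small $a$ the infimum defining $f(a)$ may be restricted to those $Q$ for which $T_\alpha(Q)>a$ for some $\alpha$ with $\sigma_\alpha^2>\sigma^2/2$. We may also require $K(Q)\le a^2/\sigma^2$, so that $\|Q-\mu\|=O(a)$. For such $Q$ and $\alpha$ set
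$$
R=(1-\eps)Q+\eps S,\qquad dS=(1+\phi_\alpha/m)\,d\mu.
$$
Since $K(S)\le\ln2$, convexity gives $K(R)\le K(Q)+\eps$. By \eqref{diff},
$$
T_\alpha(R)-T_\alpha(Q)=\eps\big(\sigma_\alpha^2/m+O(a+\eps)\big),
$$
uniformly in $Q$ and $\alpha$. Hence there is $a_0>0$ such that
$$
f(a)\le f\big(a+\eps\sigma^2/(4m)\big)\le f(a)+\eps\qquad\text{for all }a,\eps\in(0,a_0),
$$
and $f$ is continuous on $(0,a_0)$.
\end{proof}

\begin{theorem}
Under $H_0$, for all sufficiently small $a>0$,
$$
\lim_{n\to\infty}n^{-1}\ln P(I_n>a)=-f_I(a).
$$
The function $f_I$ is continuous for these $a$, and $f_I(a)\sim\frac{5460}{23}a^2$ as $a\downarrow0$.
\end{theorem}

\begin{proof}
Take the single kernel $\Xi$ with $m=4$, so that $T(\mu_n)=I_n$. Let $Q_j\to Q$ weakly, where $Q\ll\mu$. Since the limiting df is continuous, the df's converge uniformly, and the supremum $\rho_j$ of $|Q_j(A)-Q(A)|$ over intervals $A$ tends to zero. As a function of any one variable, each of the two indicators in $\Xi$ is the indicator of an interval. So \eqref{tel} gives $|T(Q_j)-T(Q)|\le8\rho_j\to0$.

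To find $\sigma^2$, let $Q$ be the mixture of $\mu$ and the unit mass at $x$ with weights $1-\eps$ and $\eps$. By the first inequality in \eqref{quad}, $T(Q)=\eps\phi_\alpha(x)+O(\eps^2)$. On the other hand, we can repeat the calculation of Section 2 with $Q$ in place of $\mu_n$. Formula \eqref{J} remains true by Fubini's theorem. The quantities $F_n-F$, $H_n-G_n$, $L_n-\frac34$ and $\|\mu_n-\mu\|$ become uniformly $O(\eps)$, and every discarded term is of second order in them. Thus
$$
T(Q)=-\eps\,(q+r)(F(x))+O(\eps^2).
$$
It follows that $\phi_\alpha=-(q+r)\circ F$ and $\sigma^2=23/10920$. It remains to apply the Proposition.
\end{proof}

\section{Kolmogorov-type statistic $D_n$}

For $D_n$ we take $m=3$ and the kernels $\pm\Xi(\,\cdot\,;t)$, $t\ge0$, which are centered by \eqref{easy}. The corresponding functions $\phi_\alpha$ are $\pm3\xi(\,\cdot\,;t)$, where, by the same conditioning as in \eqref{easy},
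$$
\xi(s;t)=\ind\{s<t\}\Big(F^2(t)-2\int_s^tF(v)e^{-3(t-v)}dv\Big)-\frac13\ind\{s<3t\}F^2(t-s/3).
$$
Put $\delta^2=\sup_{t\ge0}E\,\xi^2(X_1;t)$. This number is positive, since $\xi(s;t)<0$ for $t<s<3t$. Its numerical value, which we do not need, is given in \cite{V} as approximately $0.01119$.

\begin{theorem}
Under $H_0$, for all sufficiently small $a>0$,
$$
\lim_{n\to\infty}n^{-1}\ln P(D_n>a)=-f_D(a).
$$
The function $f_D$ is continuous for these $a$, and $f_D(a)\sim a^2/(18\delta^2)$ as $a\downarrow0$.
\end{theorem}

\begin{proof}
Here $T(\mu_n)=D_n$ and $\sigma^2=9\delta^2$. In the notation of the preceding proof, \eqref{tel} gives $|T_\alpha(Q_j)-T_\alpha(Q)|\le6\rho_j$ for all $\alpha$. Hence $T$ is weakly continuous at every $Q\ll\mu$, and the Proposition applies.
\end{proof}

\begin{remark}
In \cite{V} the limits in Theorems 2 and 3 are written for $a>0$, although the rate functions are described only for small $a$. For larger $a$ our argument gives the limits except possibly at the jumps of the monotone functions $f_I$ and $f_D$, which form an at most countable set. We make no claim at such points.
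\end{remark}

\begin{thebibliography}{99}

\bibitem{AV} B. C. Arnold, J. A. Villase\~nor. Exponential characterizations motivated by the structure of order statistics in samples of size two. Statist. Probab. Lett. {\bf 83} (2013), 596--601.

\bibitem{CS} H. Chernoff, I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. Ann. Math. Statist. {\bf 29} (1958), 972--994.

\bibitem{DZ} A. Dembo, O. Zeitouni. Large Deviations Techniques and Applications, 2nd ed. Springer, New York, 1998.

\bibitem{GOR} P. Groeneboom, J. Oosterhoff, F. H. Ruymgaart. Large deviation theorems for empirical probability measures. Ann. Probab. {\bf 7} (1979), 553--586.

\bibitem{H} W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. {\bf 19} (1948), 293--325.

\bibitem{J} M. Jovanovi\'c, B. Milo\v{s}evi\'c, Ya. Yu. Nikitin, M. Obradovi\'c, K. Yu. Volkova. Tests of exponentiality based on Arnold--Villasenor characterization and their efficiencies. Comput. Statist. Data Anal. {\bf 90} (2015), 100--113.

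\bibitem{MO} B. Milo\v{s}evi\'c, M. Obradovi\'c. New class of exponentiality tests based on $U$-empirical Laplace transform. Statist. Papers {\bf 57} (2016), 977--990.

\bibitem{N} Ya. Yu. Nikitin. Large deviations of $U$-empirical Kolmogorov--Smirnov tests, and their efficiency. J. Nonparametr. Stat. {\bf 22} (2010), 649--668.

\bibitem{Survey} Ya. Yu. Nikitin. Tests based on characterizations, and their efficiencies: a survey. arXiv:1707.01522 (2017).

\bibitem{NP} Ya. Yu. Nikitin, E. V. Ponikarov. Rough large deviation asymptotics of Chernoff type for von Mises functionals and $U$-statistics. AMS Transl., Ser. 2, {\bf 203} (2001), 107--146.

\bibitem{S} R. J. Serfling. Approximation Theorems of Mathematical Statistics. Wiley, New York, 1980.

\bibitem{V} K. Yu. Volkova. Tests of exponentiality based on Yanev--Chakraborty characterization, and their efficiency. arXiv:1405.7210 (2014).

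\bibitem{YC} G. P. Yanev, S. Chakraborty. Characterizations of exponential distribution based on sample of size three. Pliska Stud. Math. Bulgar. {\bf 23} (2013), 237--244.

\end{thebibliography}

\end{document}
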